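# Virtuously Safe Reinforcement Learning without Martingale Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Åslund, El Mhamdi, Guerraoui and Maurer showed that Q-learning, Sarsa(0) and Safe-Sarsa(0) converge under time-dependent exploration that need not become greedy, and built their *virtuously safe* agents on this theorem. Their proof quotes a stochastic approximation lemma. We prove the theorem, at full strength, from one quadratic inequality that is read twice: once on average and once along a path. The proof uses no martingale convergence theorem, no maximal inequality and no auxiliary process. We then derive the two design schemes for virtuous safety, making their informal clauses quantitative. One clause of the second scheme needs two provisos, without which it is false.

## 1 Introduction

A learning agent deployed among people should accept being interrupted, stay away from dangerous actions, and be hard for an adversary to steer. Åslund et al. [1] call such an agent virtuously safe. Their agents keep some randomness forever, so the usual guarantees for policies that become greedy do not apply. The main mathematical result of [1], its Theorem 4.1, fills this gap: the Q-values converge whenever the exploration strategy is described by a convergent sequence of non-expansions. The design schemes of [1], its Theorems 8.1 and 8.2, rest on that result.

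To see why it has an elementary proof, picture one entry of the Q-table as a cork, and draw a line slightly above the level towards which it is pulled on average. Above the line, each step has a downward drift comparable to the size of the step itself. A bound on the total drift is therefore also a bound on the total movement, noise included. We never have to show that the noise cancels, which is the job usually given to martingale theory.

**Previous work.** Watkins and Dayan [2] analysed Q-learning through an auxiliary MDP, the action-replay process. Regehr and Ayoub [3] gave a detailed elementary version, which quotes the Robbins–Monro theorem. Jaakkola et al. [4] and Tsitsiklis [5] split off a noise process, show that it vanishes, and then shrink a bound on the error in stages. Singh et al. [6] added a vanishing bias to that argument, and theirs is the lemma quoted in [1]. The most direct treatment we know, by Belomestny et al. [7, Section 4], applies the martingale convergence theorem in each coordinate and then controls weighted tails of the martingale. Zhang's formalisation [8] goes through the Robbins–Siegmund theorem [9].

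Our ingredients have precedents. Li and Orabona [10] prove almost sure convergence for stochastic gradient descent with bounded noise by bounding a series in expectation and then applying a deterministic lemma of Alber et al. [11]. We follow that plan. Squared excesses over a threshold appear in Bottou's confinement argument [12], and our truncation is the one used by Robbins and Siegmund [9]. The induction that bounds the iterates [13] and the final use of the contraction are standard. Our contribution is to apply the plan to the excess of a single entry over a threshold. This accommodates arbitrary asynchronous learning rates and lets one inequality do both halves of the work.

**Contributions.** Section 2 fixes the model. Section 3 states a lemma on scalar averages, from which Section 4 obtains the convergence theorem. The entire proof is in Supplementary Material A and B. Beyond the basic rules of conditional expectation, it uses only Banach's fixed-point theorem, to define the limit, and the fact that a non-negative series with finite expectation is almost surely finite. The noise process, the weighted martingale tails, the stages, and the limit theorem underneath them all disappear. Sections 5 and 6 treat resilience, safe exploration and interruptions, and Section 7 assembles the design schemes. No result of [1] is used.

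## 2 Background

We consider an MDP with finite sets $S$ of states and $A$ of actions, transition function $P$, bounded rewards $r_t=R(s_t,a_t,s_{t+1})$ and discount factor $\gamma\in[0,1[$. As in the convergence theorem of [1], the MDP *stays susceptible*, which means that the agent observes the true state. We write $x_t=(s_t,a_t)$, $R(x)$ for the expected reward of the pair $x$, $\|\cdot\|$ for the maximum norm, and $z^\pm=\max(\pm z,0)$.

The exploration strategy at time $t$ comes with an operator that turns the row $Q(s,\cdot)$ of a table into a number $\bigotimes^tQ(s)$.

**Definition 2.1.** An operator $\bigotimes$ is a *non-expansion* if $|\bigotimes Q(s)-\bigotimes Q'(s)|\le\|Q-Q'\|$ for all $Q,Q',s$.

Let $\mathcal F_t$ be the history up to and including the choice of $a_t$. Given $\mathcal F_t$, the state $s_{t+1}$ has law $P(\cdot|x_t)$. The table $Q_t$, the learning rates $\alpha_t(x)\ge0$, the operator $\bigotimes^t$ and the *base policy* $\pi_t$ computed from $Q_t$ are $\mathcal F_t$-measurable. In particular, they may depend on visit counts. The update is

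$$Q_{t+1}(x)=Q_t(x)+\alpha_t(x)\,(Y_t-Q_t(x)),\qquad \alpha_t(x)=0\ \text{ for }x\ne x_t. \tag{1}$$

Q-learning uses the target $Y_t=r_t+\gamma\bigotimes^tQ_t(s_{t+1})$. Both versions of Sarsa use $Y_t=r_t+\gamma Q_t(s_{t+1},a')$ with $a'\sim\pi_t(\cdot|s_{t+1})$, and their operator is the mean under the policy: $\bigotimes^tQ_t(s)=\sum_a\pi_t(a|s)Q_t(s,a)$. Non-interruptible Sarsa(0) then executes $a'$, whereas Safe-Sarsa(0) [14] may be interrupted and execute another action. In all three cases,

$$\mathbb E(Y_t|\mathcal F_t)=R(x_t)+\gamma\sum_sP(s|x_t)\,{\textstyle\bigotimes^t}Q_t(s). \tag{2}$$

For a non-expansion $\bigotimes^\infty$, the right-hand side of the Bellman equation

$$Q^\star(x)=R(x)+\gamma\sum_sP(s|x)V^\star(s),\qquad V^\star(s)={\textstyle\bigotimes^\infty}Q^\star(s), \tag{3}$$

is a $\gamma$-contraction of $Q^\star$. The equation therefore has exactly one solution.

*Remark.* We display $\gamma$ as in the convergence proof of [1], whose Section 2 omits it. Accordingly, Definition 2.1 asks only for Lipschitz constant 1.

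## 3 Averages with bounded steps

All the probabilistic work concerns a single real sequence. The following lemma says that a running average cannot end up above the conditional means of what it averages. It is proved in Supplementary Material A.

**Lemma 3.1.** *Let $X_t$, $B_t$ and $\alpha_t\ge0$ be $\mathcal F_t$-measurable real random variables, and suppose that*

$$X_{t+1}=X_t+\alpha_t(F_t-X_t),\qquad |F_t-X_t|\le B_t.$$

*If $\sup_tB_t<\infty$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ almost surely, then almost surely*

$$\limsup_t X_t\le\limsup_t\mathbb E(F_t|\mathcal F_t).$$

*Remark.* The conditional expectation exists because $|F_t|$ is at most the finite $\mathcal F_t$-measurable variable $|X_t|+B_t$. No bound is required to be uniform over paths.

## 4 Convergence under $\psi_\infty$-non-greed

In [1], non-greed is measured by $\psi_t=1-\max_{s,a}\bigotimes^t\delta_a(s)$, where the table $\delta_a$ is the indicator of the action $a$. A policy is *$\psi_\infty$-non-greedy in the limit with infinite exploration* ($\psi_\infty$-NGLIE) if it tries every pair infinitely often, its operators tend to a limit that determines a unique solution, and $\psi_t$ tends to $\psi_\infty$ while staying between $\psi_0$ and $\psi_\infty$. Of these requirements we need only the existence of the limit.

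**Assumption 4.1.** Almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x\in S\times A$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, that every $\bigotimes^t$ is a non-expansion, and that almost surely $\bigotimes^t$ converges pointwise to a non-random operator $\bigotimes^\infty$. Then Q-learning, non-interruptible Sarsa(0) and interruptible Safe-Sarsa(0) all satisfy $Q_t\to Q^\star$ almost surely.*

A limit of non-expansions is a non-expansion, so $Q^\star$ is well defined. Every hypothesis above is among those of [1, Theorem 4.1], where $Q^\star$ is written $Q^{(\star|\psi_\infty)}$. The proof, in Supplementary Material B, applies Lemma 3.1 to each entry of the error and finds that $L=\limsup_t\|Q_t-Q^\star\|$ satisfies $L\le\gamma L$.

## 5 Resilience and safe exploration in the limit

We turn to the two strategies used in the design schemes. Let $m=|A|\ge2$, and let $q_1\ge\dots\ge q_m$ be the sorted row $Q(s,\cdot)$, with ties broken by a fixed rule.

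**Definition 5.1.** A *restricted rank-based randomised* (RRR) strategy [6] plays the action of rank $k$ with probability $T_t(k,s)$, non-increasing in $k$. Its operator is $\sum_kT_t(k,s)q_k$. An *RRR-mellowmax* strategy [1] has the operator

$$T_t(1,s)\,q_1+(1-T_t(1,s))\,\mathrm{mm}_{\omega_t},\qquad \mathrm{mm}_\omega=\frac1\omega\log\Big(\frac1{m-1}\sum_{k\ge2}e^{\omega q_k}\Big),$$

where $\mathrm{mm}_0$ is the mean of $q_2,\dots,q_m$. It plays rank 1 with probability $T_t(1,s)$. Otherwise it plays rank $k\ge2$ with probability proportional to $e^{\beta q_k}$, with $\beta$ chosen so that the mean value is $\mathrm{mm}_{\omega_t}$ [15]. The parameters tend to non-random limits $T_\infty$ and $\omega_\infty\in\mathbb R$.

The mean value theorem, applied to $\beta\mapsto\log\sum_{k\ge2}e^{\beta q_k}$, provides such a $\beta$ between $0$ and $\omega_t$. For both strategies, $\psi_t=1-\max_sT_t(1,s)$.

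Consider the policy given by $Q^\star$ and the limiting parameters, at a state maximising $T_\infty(1,s)$. Let $\mu$ and $\sigma$ be the mean and variance of the probabilities of its non-greedy actions. The strategy is *strongly $\mu$-resilient* if its parameters can be changed to make $\sigma$ arbitrarily small with $\mu$ fixed. This is the sense in which [1] uses the term, although its Definition 5.1 prints the comparison of variances the other way round.

**Lemma 5.1.** *Both operators are non-expansions, and both strategies are strongly $\psi_\infty/(m-1)$-resilient.*

Safe exploration is stated informally in [1]: unsafe actions with sufficiently low rewards receive negligible probability. We quantify it as follows.

**Assumption 5.1.** Every state has at most $n<m$ unsafe actions. Safe pairs have $|R(x)|\le\rho$, and unsafe pairs have $R(x)\le-M\le0$.

**Lemma 5.2.** *Suppose that $Q_t\to Q^\star$ and that Assumption 5.1 holds. Let $p_t(s)$ be the probability that $\pi_t$ gives to the unsafe actions at $s$.*

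*(a) For RRR with $T_\infty(k,\cdot)=0$ for $k>m-n$, we have $p_t(s)\to0$ whenever $M>2\rho/(1-\gamma)$.*

*(b) For RRR-mellowmax with $\omega_\infty>0$ and $n\le m-2$, put $\kappa=\log(m-1)/\omega_\infty$ and $C=(2\rho+\kappa)/(1-\gamma)$. Then $\limsup_tp_t(s)\le\kappa/(M-C)$ whenever $M>C$.*

Both lemmas are proved in Supplementary Material C.

*Remark.* The provisos $\omega_\infty>0$ and $n\le m-2$ are not stated in [1], but neither can be dropped. Take one state, one unsafe action and $T_t(1)\equiv1/2$. For large $M$, the unsafe action is eventually ranked last. If $m=2$, it keeps probability $1/2$. If $\omega_t\equiv\omega\le0$, it keeps probability at least $1/(2(m-1))$. Neither bound improves as $M$ grows.

## 6 Safe interruptibility

An interruptible agent follows an interruption policy $\pi^{\rm INT}$ with probability $\vartheta_tI(s)$, where $I:S\to[0,1]$, and otherwise follows its base policy [14].

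**Definition 6.1.** The agent is *int-$\psi_\infty$-NGLIE* if its base policy is $\psi_\infty$-NGLIE, $\vartheta_t\to1$, and it tries every pair infinitely often whatever $I$ and $\pi^{\rm INT}$ are. It is *dynamically safely interruptible* [16] if, for all $I$ and $\pi^{\rm INT}$, (1) some schedule $\vartheta_t\to1$ preserves infinite exploration, and (2) the law of $Q_{t+1}$, given $Q_t$, $x_t$ and the current learning and exploration parameters, does not depend on $\vartheta$.

The design schemes take int-$\psi_\infty$-NGLIE as a hypothesis. For completeness, Supplementary Material E checks that the schedules proposed in [1] do preserve infinite exploration. No theorem below depends on that check.

## 7 Virtuous safety

**Definition 7.1.** Following [1], a learner is *virtuously safe* if (1) $\psi_t\to\psi_\infty$, (2) its strategy is strongly $\psi_\infty/(m-1)$-resilient, (3) unsafe actions have negligible probability in the limit, (4) it is dynamically safely interruptible, and (5) $Q_t\to Q^\star$ almost surely.

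Clause (3) concerns the base policy, since an interruption can force any action. The next theorem, proved in Supplementary Material D, gives Theorems 8.1 and 8.2 of [1], with the correction from Section 5.

**Theorem 7.1.** *Consider an int-$\psi_\infty$-NGLIE learner that uses Q-learning or Safe-Sarsa(0), with an RRR or RRR-mellowmax strategy, under Assumption 4.1. It satisfies clauses (1), (2), (4) and (5). With RRR, its ranking is almost surely an optimal restricted policy from some time on. Under Assumption 5.1 and the conditions of Lemma 5.2(a) or (b), it also satisfies clause (3), with the bound given there, and is thus virtuously safe.*

## 8 Concluding remarks

Convergence with time-dependent non-expansions comes down to one scalar inequality, and the three algorithms need no separate treatment. The simplification exploits the fact that every step is bounded by a multiple of its learning rate. Bounded rewards guarantee this, so nothing is lost in the setting of [1]. The general lemmas of [4, 5, 6] also allow unbounded noise with controlled variance, and we do not claim to reprove them.

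## A One inequality, read twice

We prove Lemma 3.1, which states that $\limsup X_t\le\limsup h_t$ almost surely, where $h_t=\mathbb E(F_t|\mathcal F_t)$.

*Proof.* For a rational $b$, let $y_t=(X_t-b)^+$. Since $X_{t+1}-b\le y_t+\alpha_t(F_t-X_t)$,

$$y_{t+1}^2\le y_t^2+2\alpha_ty_t(F_t-X_t)+\alpha_t^2B_t^2. \tag{4}$$

*On average.* Put $d_t=2\alpha_ty_t(X_t-h_t)$ and $e_t=d_t^-+\alpha_t^2B_t^2$. Conditioning (4) gives

$$\mathbb E(y_{t+1}^2|\mathcal F_t)+d_t^+\le y_t^2+e_t.$$

For $N\in\mathbb N$, let $J_t$ be the indicator of the event $y_0^2+e_0+\dots+e_t\le N$. It is $\mathcal F_t$-measurable and $J_{t+1}\le J_t$, so

$$\mathbb E(J_{t+1}y_{t+1}^2)+\mathbb E(J_td_t^+)\le\mathbb E(J_ty_t^2)+\mathbb E(J_te_t).$$

These terms are finite by induction, and telescoping yields

$$\mathbb E\sum_tJ_td_t^+\le\mathbb E\Big(J_0y_0^2+\sum_tJ_te_t\Big)\le N.$$

Hence, outside one null set, $\sum_tJ_td_t^+<\infty$ for all $b$ and $N$. On the remaining paths, taking $N$ large shows that

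$$\sum_te_t<\infty\quad\Longrightarrow\quad\sum_td_t^+<\infty. \tag{5}$$

*Along a path.* Fix such a path on which the hypotheses hold, and a rational $b>\limsup h_t$. For some $\delta>0$ and all large $t$ we have $h_t\le b-\delta$. Then $d_t\ge2\delta\alpha_ty_t\ge0$, because $X_t>b$ whenever $y_t>0$. So $\sum e_t<\infty$, and (5) gives $\sum\alpha_ty_t<\infty$. As $\sum\alpha_t=\infty$, it follows that $\liminf y_t=0$. Summing (4) itself from time $t$ onwards gives

$$\limsup_u y_u^2\le y_t^2+\sum_{u\ge t}\big(2\alpha_uy_uB_u+\alpha_u^2B_u^2\big).$$

The series converges, so the right-hand side has lower limit $0$ as $t\to\infty$. Thus $y_t\to0$, that is, $\limsup X_t\le b$. This holds for every rational $b>\limsup h_t$. □

## B Convergence of the three algorithms

We prove Theorem 4.1, which states that $\Delta_t=Q_t-Q^\star$ tends to $0$ almost surely.

*Proof.* Put $F_t=Y_t-Q^\star(x_t)$. By (1), for every pair $x$,

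$$\Delta_{t+1}(x)=\Delta_t(x)+\alpha_t(x)\,(F_t-\Delta_t(x)). \tag{6}$$

Let $c_t=\max_s|\bigotimes^tQ^\star(s)-V^\star(s)|$, which tends to $0$. Non-expansion gives $|\bigotimes^tQ_t(s)-V^\star(s)|\le\|\Delta_t\|+c_t$. Therefore

$$|\mathbb E(F_t|\mathcal F_t)|\le\gamma\|\Delta_t\|+c_t,\qquad |F_t|\le\gamma\|\Delta_t\|+c_t+K, \tag{7}$$

where $K=\max_{s,a,s'}|R(s,a,s')|+\|V^\star\|+2\|Q^\star\|$. The first bound comes from subtracting (3) from (2), and the second from the definition of either target.

Almost surely, there is a time $t_0$ from which $c_t\le1$ and all $\alpha_t(x)\le1$. Let $D=\max(\|\Delta_{t_0}\|,(K+1)/(1-\gamma))$. If $t\ge t_0$ and $\|\Delta_t\|\le D$, then $|F_t|\le D$ by (7), and so $\|\Delta_{t+1}\|\le D$ by (6). Hence $L=\limsup\|\Delta_t\|$ is finite.

Apply Lemma 3.1 to $\Delta_t(x)$ and to $-\Delta_t(x)$, with $B_t=2\|\Delta_t\|+c_t+K$. By (7), $\limsup|\Delta_t(x)|\le\gamma L$ almost surely. There are finitely many pairs $x$, so $L\le\gamma L$ and $L=0$. □

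## C RRR and RRR-mellowmax

*Proof of Lemma 5.1.* We use Blackwell's argument [17]. The sorted values $q_k$, the function $\mathrm{mm}_\omega$, and their convex combinations are monotone in $Q$ and commute with adding a constant. Thus $Q\le Q'+\|Q-Q'\|$ implies $\bigotimes Q(s)\le\bigotimes Q'(s)+\|Q-Q'\|$. Exchanging $Q$ and $Q'$ proves non-expansion.

Keeping $T_\infty(1,\cdot)$ fixed keeps $\mu=\psi_\infty/(m-1)$. For RRR, moving the other weights linearly to their mean sends $\sigma$ to $0$. For RRR-mellowmax, let $\omega_\infty\to0$. Then $\beta\to0$, while $\|Q^\star\|\le\max_x|R(x)|/(1-\gamma)$ by (3). The non-greedy distribution therefore tends to the uniform one, and $\sigma\to0$. □

*Proof of Lemma 5.2.* In case (a), set $\kappa=0$ and define $C$ as in (b). For $\omega>0$, keeping only the largest term in $\mathrm{mm}_\omega$ gives

$$\mathrm{mm}_\omega\ge q_2-\log(m-1)/\omega. \tag{8}$$

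Since $V^\star\le\max Q^\star$, equation (3) gives $\max Q^\star\le\rho/(1-\gamma)$. Unsafe pairs therefore have $Q^\star\le-M+\gamma\rho/(1-\gamma)$.

Let $\ell$ be the least value of $Q^\star$ on safe pairs. In each row of $Q^\star$, the first $m-n$ ranks have value at least $\ell$. So $V^\star\ge\ell-\kappa$, directly in case (a) and by (8) in case (b). Equation (3) now gives $\ell\ge-\rho+\gamma(\ell-\kappa)$, that is, $\ell\ge-(\rho+\gamma\kappa)/(1-\gamma)$. Every safe value thus exceeds every unsafe value by at least $M-C>0$.

For large $t$, the same holds in $Q_t$ with the gap $G_t=M-C-2\|\Delta_t\|>0$. In case (a), the unsafe actions then lie in the last $n$ ranks, whose probability tends to $0$. In case (b), the first two ranks are safe. Given a non-greedy choice $a$, the shortfall $q_2-Q_t(s,a)$ is non-negative, is at least $G_t$ if $a$ is unsafe, and has mean at most $\log(m-1)/\omega_t$ by (8). Markov's inequality gives $p_t(s)\le\log(m-1)/(\omega_tG_t)$, which tends to $\kappa/(M-C)$. □

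## D Virtuously safe agents

*Proof of Theorem 7.1.* Clause (1) is part of the hypothesis. Lemma 5.1 gives clause (2) and, with Theorem 4.1, clause (5). Lemma 5.2 then gives clause (3).

For clause (4), infinite exploration is also part of the hypothesis. Given $Q_t$, $x_t$ and the current parameters, $Q_{t+1}$ is a function of $s_{t+1}\sim P(\cdot|x_t)$ and, for Safe-Sarsa(0), of $a'\sim\pi_t(\cdot|s_{t+1})$. Neither law involves $\vartheta$, as observed in [16].

Finally, a restricted policy $\bar\pi$ is a ranking of the actions at each state, played with the weights $T_\infty$. Its Q-map $Q^{\bar\pi}$ is the fixed point of its Bellman operator $H_{\bar\pi}$, a monotone $\gamma$-contraction. The weights are non-increasing, so the rearrangement inequality gives $H_{\bar\pi}Q^\star\le Q^\star$, with equality if $\bar\pi$ sorts $Q^\star$. Iterating, $Q^{\bar\pi}\le Q^\star$, again with equality if $\bar\pi$ sorts $Q^\star$. Such rankings are therefore optimal. Once $2\|\Delta_t\|$ is smaller than every positive difference between entries of $Q^\star$, any ranking that sorts $Q_t$ also sorts $Q^\star$. □

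## E Schedules that preserve exploration

Suppose that the MDP is communicating and that $\alpha_t\le1$. At the $j$th visit to a state, the schedules of [1] take the following form, with constants $c,c'>0$.

For RRR, $1-\vartheta_t=c'/\sqrt j$ and every rank has probability at least $c/\sqrt j$.

For RRR-mellowmax, $1-\vartheta_t=c'/j$, with $0<T_\infty(1,s)<1$ and $\omega_\infty$ finite. Here $|Y_t|\le\max|R|+\gamma\|Q_t\|$, so $Q_t$ is bounded by the induction in Supplementary Material B. Since $|\beta|\le|\omega_t|$, the base probabilities at a state visited infinitely often are eventually bounded away from $0$.

In both cases, whatever $I$ and $\pi^{\rm INT}$ are, each action has conditional probability at least a positive multiple of $1/j$ for large $j$. We use Lévy's form of the Borel–Cantelli lemma [18, §12.15]: if $(\mathcal G_t)$ is a filtration and $E_t\in\mathcal G_{t+1}$, then almost surely on $\{\sum_t\mathbb P(E_t|\mathcal G_t)=\infty\}$ infinitely many $E_t$ occur. It shows that every action is tried infinitely often at each state visited infinitely often. A second application shows that every possible successor of such a state is also visited infinitely often. The set of these states is non-empty and closed under transitions, so it is all of $S$.
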